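# Flatless Minimax Theorems and the Topology of the Strategy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stefanescu's flatless condition forbids non-global local minima at a given level. We introduce a version of order $k$ and prove the minimax equality for continuous functions on a product of two compact spaces, one of them a retract of an $n$-dimensional compact convex set, when the sections of both players are flatless of order $n-1$. The level sets need not be convex or connected, and the order is optimal. For $C^1$ payoffs on compact convex subsets of Euclidean spaces, it follows that every level strictly between the lower and the upper value is attained at a stationary point of a section that is not a best response. On $S^m\times S^n$, this conclusion holds for all $C^1$ payoffs if and only if $m\ne n$ and $\{m,n\}$ is none of $\{2,3\}$, $\{4,7\}$, $\{8,15\}$.

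## 1. INTRODUCTION

Topological criteria for the equality

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)\tag{1}$$

usually prescribe the global shape of the level sets of $f$. These sets are convex for Nikaido [10] and Sion [14]. Debreu [4] works with contractible sets of best responses, while Stachó [15] and König [7] rely on connectedness (see the survey [13]). Connected level sets also underlie recent work on nonconvex games [17, 20].

Stefanescu [16] found a condition of another kind. He calls a function $h$ *flatless* at the level $s$ if $\{h\le s\}$ is the closure of $\{h<s\}$ whenever the latter set is nonempty. This is a local property: it says that no non-global local minimum has the value $s$. It gave him an alternative theorem for two functions. To obtain (1), he required it on finite intersections of sublevel sets, together with a concavity assumption on the other player.

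This raises the question whether a condition of this kind, imposed on single sections only, can replace convexity for both players.

Stefanescu's condition itself cannot (Example 2). The answer becomes positive when one strategy space is a retract of an $n$-dimensional compact convex set and the condition is imposed on discs of dimension at most $n-1$, rather than on points (Theorem 3.1). The payoff must be continuous, and equicontinuous in the variable ranging over that space. The other space is arbitrary.

For $C^1$ payoffs on two closed manifolds, the corresponding statement depends on the pair of spaces. We prove it for two classes of pairs (Theorem 3.2) and decide it for all pairs of spheres (Theorem 3.3). The exceptional dimensions are those of the identity maps and the Hopf fibrations.

The idea of following a level correspondence as the opponent's strategy moves is taken from [16]. Extension cell by cell is a standard method of selection theory [8], and the use of a fixed point theorem follows [4]. Another description of the failure of (1) is due to Ricceri [12]: under quasi-concavity, some section must have two global minimizers. Theorem 3.3 is related to Browder's work on fiberings of spheres [3] and to Quinto's restrictions on double fibrations [11].

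Our results need more continuity than those of [16], so they do not contain them. We also do not classify all pairs of closed manifolds.

## 2. FLATLESS FUNCTIONS OF HIGHER ORDER AND RELATED PROPERTIES

All strategy spaces are nonempty. For $h:Y\to\mathbf R$ we write $[h<s]$ for $\{y\in Y: h(y)<s\}$. We denote the closed unit ball of $\mathbf R^j$ by $D^j$, with $\partial D^0=\emptyset$.

**Definition 1.** Let $0\le k\le\infty$ and let $J$ be an open interval. A continuous function $h:Y\to\mathbf R$ is *$k$-flatless on $J$* if the following holds whenever $s<t$ belong to $J$ and $[h<s]\ne\emptyset$. For each finite $j\le k$, every continuous map $u:D^j\to[h<t]$ with $u(\partial D^j)\subset[h<s]$ is homotopic in $[h<t]$, relative to $\partial D^j$, to a map into $[h<s]$.

In other words, the pair $([h<t],[h<s])$ is $k$-connected. The definition restricts how the sublevel sets change with the level, and leaves their shape free. If all nonempty sets $[h<s]$, $s\in J$, are contractible, then $h$ is $\infty$-flatless on $J$. This covers continuous quasi-convex functions on convex sets.

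Order zero follows from Stefanescu's condition.

**Proposition 2.1.** *Let $Y$ be compact and locally path-connected. If a continuous function $h$ is flatless in the sense of [16] at every level in $J$, then it is $0$-flatless on $J$.*

*Proof.* Let $s<t$ be as in Definition 1, and let $C$ be a path component of $[h<t]$. Then $C$ is open in $Y$ and closed in $[h<t]$. Hence $h$ attains its minimum $\mu$ over $\operatorname{cl}C$ at a point of $C$.

If $\mu\ge s$, this point lies in the closure of $[h<\mu]$. The open set $C$ then meets $[h<\mu]$, which is impossible. So $C$ meets $[h<s]$. ∎

The higher orders can be checked by calculus. A point $y$ of a convex set $Y\subset\mathbf R^N$ is *stationary* for $h$ if $\langle\nabla h(y),y'-y\rangle\ge0$ for all $y'\in Y$. Smoothness on a convex set means smoothness on a neighborhood of it.

**Proposition 2.2.** *Let $h$ be $C^1$ on a compact convex set $Y\subset\mathbf R^N$. If every stationary point with value in $J$ is a global minimizer, then $h$ is $\infty$-flatless on $J$.*

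*Proof.* Given $s,t,u$ as in Definition 1, choose $s'\in J$ with $\min h<s'<s$ and $h\circ u\le s'$ on $\partial D^j$. The compact set $S=[s'\le h\le t]$ contains no stationary point. A partition of unity gives a continuous map $w:Y\to Y$ and $c>0$ such that $\langle\nabla h(y),w(y)-y\rangle\le-2c$ on $S$.

Let $\chi:\mathbf R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,s']$ and to $1$ on $[s,\infty)$. Put

$$T_\lambda(y)=y+\lambda\chi(h(y))\,(w(y)-y).$$

By uniform continuity of $\nabla h$, there is $\lambda_0\in(0,1]$ such that

$$h(T_\lambda y)\le h(y)-c\lambda\chi(h(y))\qquad\text{for }y\in[h\le t],\ 0\le\lambda\le\lambda_0 .$$

This homotopy preserves $[h<t]$ and fixes $[h\le s']$. Finitely many repetitions of it carry $[h<t]$ into $[h<s]$. ∎

On a closed smooth manifold, stationary means critical. The *index* of a critical point, degenerate or not, is the number of negative eigenvalues of its Hessian.

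**Proposition 2.3.** *Let $h$ be $C^2$ on a closed manifold $Y$. If every critical point with value in $J$ is a global minimizer or has index greater than $k$, then $h$ is $k$-flatless on $J$.*

*Proof.* Given $s,t,u$, choose $s'\in J$ and $t'$ with $\min h<s'<s<t'<t$, such that $h\circ u<s'$ on $\partial D^j$ and $h\circ u<t'$ on $D^j$.

Let $\tilde h$ be a smooth Morse function sufficiently $C^2$-close to $h$. By compactness, its critical points in $[s'\le h\le t]$ have index greater than $k$. It also has regular values $\sigma<\tau$ with

$$[h\le s']\subset[\tilde h\le\sigma]\subset[h<s],\qquad [h\le t']\subset[\tilde h\le\tau]\subset[h<t].$$

Up to homotopy, $[\tilde h\le\tau]$ is obtained from $[\tilde h\le\sigma]$ by attaching cells of dimension greater than $k$ [9, §3]. This pair is therefore $k$-connected, which gives the required homotopy. ∎

**Example 1.** Let $h(y)=y^TQy$ on $S^{N-1}$, where $Q$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_N$. If $\lambda_r<\lambda_{r+1}$, then $h$ is $\infty$-flatless on $(\lambda_r,\lambda_{r+1})$. Its sublevel sets there have the homotopy type of $S^{r-1}$. They are not contractible, and for $r=1$ they are disconnected.

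On closed manifolds we shall use a stronger, two-sided property.

**Definition 2.** Let $f$ be $C^1$ on a product $X\times Y$ of closed manifolds. A number $\alpha$ is a *regular level* if both $d_xf$ and $d_yf$ are nonzero at every point where $f=\alpha$.

## 3. THE MINIMAX THEOREMS

Denote the two sides of (1) by $v_*\le v^*$. The open interval $G(f)=(v_*,v^*)$ is the *gap* of $f$. Thus (1) holds if and only if the gap is empty.

**Theorem 3.1.** *Let $1\le n\le\infty$. Let $X$ be a retract of a compact convex set of dimension at most $n$ in a Hausdorff locally convex space, and let $Y$ be any topological space. Let $f:X\times Y\to\mathbf R$ be continuous, with the family $(f(\cdot,y))_{y\in Y}$ equicontinuous. Suppose that, for an open interval $J$,*

(i) *$f(x,\cdot)$ is $(n-1)$-flatless on $J$ for every $x\in X$;*

(ii) *$-f(\cdot,y)$ is $(n-1)$-flatless on $-J$ for every $y\in Y$.*

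*Then $J\cap G(f)=\emptyset$. In particular, if $J=\mathbf R$, then (1) holds.*

Equicontinuity is automatic when $Y$ is compact. Every compact contractible polyhedron is a retract of a cube, so $X$ need not carry a linear structure. The roles of the two players can be exchanged.

For $n=1$ and $f(x,y)=xg_1(y)+(1-x)g_2(y)$, the theorem is the counterpart of [16, Theorem 4.2] for continuous functions and an interval of levels. For $n=\infty$, it includes Sion's theorem for continuous payoffs on compact convex subsets of locally convex spaces.

For smooth payoffs, we obtain a statement with no hypothesis on the sections.

**Corollary 1.** *Let $X\subset\mathbf R^n$ be compact and convex. Suppose either that $Y$ is a compact convex subset of a Euclidean space and $f$ is $C^1$, or that $Y$ is a closed manifold and $f$ is $C^2$. For every $\alpha\in G(f)$ there is a point $(x,y)$ with $f(x,y)=\alpha$ at which one of the following holds:*

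(a) *$x$ is stationary for $-f(\cdot,y)$, but does not maximize $f(\cdot,y)$;*

(b) *$y$ is stationary for $f(x,\cdot)$, but does not minimize it. When $Y$ is a closed manifold, its index is at most $n-1$.*

*Proof.* Consider the pairs at which $x$ is stationary for $-f(\cdot,y)$, or $y$ is stationary for $f(x,\cdot)$ (with index at most $n-1$ in the manifold case). They form a compact set. If $f$ omitted $\alpha$ on this set, it would omit an open interval $J\ni\alpha$. Propositions 2.2 and 2.3 and Theorem 3.1 would then give $\alpha\notin G(f)$.

Finally, $\min f(x,\cdot)\le v_*<\alpha<v^*\le\max f(\cdot,y)$, so neither strategy is a best response. ∎

**Corollary 2.** *Let $f$ be $C^1$ on a product of compact convex subsets of Euclidean spaces. Suppose that the value of each $f(x,\cdot)$ at its stationary points is within $\varepsilon_1$ of its minimum, and the value of each $-f(\cdot,y)$ at its stationary points is within $\varepsilon_2$ of its minimum. Then $v^*-v_*\le\varepsilon_1+\varepsilon_2$.*

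*Proof.* By Corollary 1, each $\alpha\in G(f)$ satisfies $\alpha\le v_*+\varepsilon_1$ or $\alpha\ge v^*-\varepsilon_2$. ∎

**Remark 1.** Let $Q_0,\dots,Q_n$ be real symmetric matrices. Apply Corollary 1 to $f(x,y)=\sum x_i\,y^TQ_iy$ on the product of the simplex and the unit sphere, at the level $0$. At least one of the following holds:

- some convex combination of the $Q_i$ is positive semidefinite;
- some $y\ne0$ satisfies $y^TQ_iy\le0$ for all $i$;
- some convex combination is singular and has between $1$ and $n-1$ negative eigenvalues.

For $n=1$ the last case is impossible, and one recovers a form of Yuan's lemma [19]. We give this only as an illustration; the topology of quadratic systems is treated in depth in [2].

The order $n-1$ cannot be lowered for either player.

**Example 2.** Let $n\ge2$, $X=D^n$ and $J=(0,1)$. In both of the following games, $G(f)=J$.

(a) Take $Y=S^{n-1}$ and $f(x,y)=\langle x,y\rangle$. Condition (ii) holds to every order. Each nonempty set $[f(x,\cdot)<s]$ is an open cap or the whole sphere, so (i) holds with order $n-2$. Moreover, all the functions $f(x,\cdot)$ and $-f(\cdot,y)$ are flatless in the sense of [16] at every level. The index $n-1$ of Corollary 1 is attained here.

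(b) Take $Y=D^n$ and $f(x,y)=|x-y|$. Condition (i) holds to every order. For $s\in J$, moving along the rays from $y$ retracts $\{x:|x-y|>s\}$ onto its intersection with $S^{n-1}$. This intersection is an open cap or the whole sphere, so (ii) holds with order $n-2$.

Some assumption on the strategy spaces is also needed.

**Example 3.** Let $X=Y$ be a closed connected Riemannian manifold of positive dimension, and let $r>0$ be smaller than its injectivity radius. Choose a smooth function $\beta$ with $\beta'<0$ on $[0,r^2)$ and $\beta=0$ on $[r^2,\infty)$. For $f(x,y)=\beta(\operatorname{dist}(x,y)^2)$, the gap is $(0,\beta(0))$, and all its levels are regular.

The next two theorems show that a regular gap forces a relation between the two spaces. Put $d(m)=m$ for odd $m$, and $d(m)=2m-1$ for even $m$. A manifold is *aspherical* if its universal cover is contractible.

**Theorem 3.2.** *Let $X,Y$ be closed connected smooth manifolds of positive dimension. Assume one of the following:*

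(i) *$X$ is aspherical and $\pi_1(Y)$ is finite;*

(ii) *$X=S^m$ with $m\ge2$, and $\pi_{d(m)}(Y)$ is a torsion group.*

*Then no $C^1$ function $f$ on $X\times Y$ has a regular level in $(\min f,\max f)$. In particular, every level in $G(f)$ is attained at a critical point of a section that is not a best response.*

For instance, (i) applies to a torus played against a sphere of dimension at least two, or against $SO(N)$ with $N\ge3$.

**Theorem 3.3.** *For $m,n\ge1$, the following are equivalent:*

(a) *some $C^1$ function $f$ on $S^m\times S^n$ has a regular level in $(\min f,\max f)$;*

(b) *some smooth function on $S^m\times S^n$ has a nonempty gap consisting of regular levels;*

(c) *$m=n$, or $\{m,n\}$ is one of $\{2,3\}$, $\{4,7\}$, $\{8,15\}$.*

**Corollary 3.** *Let $m,n\ge1$. On $\mathbf{CP}^m\times\mathbf{CP}^n$, and on $\mathbf{HP}^m\times\mathbf{HP}^n$, a $C^1$ function with a regular level in its gap exists if and only if $m=n$.*

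*Proof.* Pull the function back by the standard submersions from spheres. Regular levels remain regular. Both spheres have odd dimension, so Theorem 3.3 forces $m=n$. Conversely, for $m=n$ the function $|\langle x,y\rangle|^2$ has the gap $(0,1)$, and all its levels are regular. ∎

**Remark 2.** The critical point supplied by Theorems 3.2 and 3.3 may be a worst response. This happens for $f(x,y)=\langle Px,y\rangle$ on $S^m\times S^n$, where $m>n$ and $P$ is the orthogonal projection onto $\mathbf R^{n+1}$. If every section takes values on both sides of $\alpha$, however, the point is neither a global minimum nor a global maximum of its section.

We prove Theorems 3.1–3.3 in Section 5.

## 4. THREE AUXILIARY THEOREMS

The first result is an alternative between a guarantee for one player and a continuous reply for the other.

**Theorem 4.1.** *Let $Q=[0,1]^n$ with $n$ finite, and let $W$ be a nonempty topological space. Let $g:Q\times W\to\mathbf R$ be continuous, with $(g(\cdot,w))_{w\in W}$ equicontinuous. If $n\ge1$, assume that every $g(z,\cdot)$ is $(n-1)$-flatless on $J$. Then, for each $t\in J$, exactly one of the following holds:*

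(a) *$\sup_z\inf_w g(z,w)\ge t$;*

(b) *there is a continuous map $\varphi:Q\to W$ with $g(z,\varphi(z))<t$ for all $z$.*

The proof builds the cube in a particular order. An *elementary expansion* of a cubical complex adds a cell $c$ and one of its facets $\tau$, when all the other facets of $c$ are already present.

**Lemma 1.** *Every regular cubical grid on $Q$ is obtained from a vertex by elementary expansions.*

*Proof.* Let $L$ be a cubical complex and $0=a_0<\dots<a_N=1$. Starting from $L\times\{0\}$, add the pairs $(c\times[a_i,a_{i+1}],\ c\times\{a_{i+1}\})$. Take the indices $i$ in increasing order and, for each $i$, the cells $c$ of $L$ in order of increasing dimension. These are elementary expansions, and they produce $L\times[0,1]$. Now use induction on $n$. ∎

*Proof of Theorem 4.1.* Compactness of $Q$ shows that (a) and (b) are incompatible. Suppose that (a) fails. Put

$$t_i=t-2(n-i)\varepsilon,\qquad i=-1,0,\dots,n,$$

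with $\varepsilon>0$ so small that $t_{-1}\in J$ and $t_{-1}>\sup_z\inf_w g(z,w)$. Choose a grid so fine that $|g(z,w)-g(z',w)|<\varepsilon$ for all $w$, whenever $z,z'$ lie in one cell.

We define $\varphi$ along the expansions of Lemma 1, maintaining the property

$$g(z,\varphi(z))<t_i\quad\text{on every cell of dimension }i.\tag{2}$$

At the initial vertex this is possible by the choice of $\varepsilon$.

Consider an expansion $(c,\tau)$ with $\dim c=j$. The union $\Lambda$ of the other facets of $c$ is a $(j-1)$-ball. Its boundary $\partial\Lambda=\partial\tau$ is a union of $(j-2)$-cells, and is empty when $j=1$. Fix $z_0\in c$ and put $h=g(z_0,\cdot)$. By (2),

$$\varphi(\Lambda)\subset[h<t_{j-1}+\varepsilon],\qquad \varphi(\partial\Lambda)\subset[h<t_{j-2}+\varepsilon].$$

Both levels belong to $J$, the lower sublevel set is nonempty, and $j-1\le n-1$. Hence $\varphi|_\Lambda$ is homotopic in $[h<t_{j-1}+\varepsilon]$, relative to $\partial\Lambda$, to a map into $[h<t_{j-2}+\varepsilon]$.

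The cell $c$ is homeomorphic to $\Lambda\times[0,1]$ with each segment $\{p\}\times[0,1]$, $p\in\partial\Lambda$, collapsed to a point. The homeomorphism can be chosen so that the bottom is $\Lambda$ and the top is $\tau$. The homotopy therefore extends $\varphi$ to $c$, and

$$g(z,\varphi(z))<t_{j-2}+2\varepsilon=t_{j-1}\ \text{ on }\tau,\qquad g(z,\varphi(z))<t_{j-1}+2\varepsilon=t_j\ \text{ on }c.$$

Thus (2) is preserved. Since $t_n=t$, the final map satisfies (b). ∎

**Remark 3.** The bound in (2) depends only on the dimension of the cell. This is why errors do not accumulate as the grid is refined.

The second result extracts a homotopy invariant from a regular level.

**Theorem 4.2.** *Let $X,Y$ be closed connected smooth manifolds of positive dimension. Suppose that a $C^1$ function $f$ on $X\times Y$ has a regular level $\alpha\in(\min f,\max f)$. Then there are nonempty compact submanifolds with boundary $A\subsetneq X$ and $B\subsetneq Y$, of codimension zero, such that the homotopy fibers of $A\to X$ and $B\to Y$ are weakly equivalent.*

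*Proof.* By compactness, the hypothesis survives small $C^1$ perturbations. We may therefore assume that $f$ is smooth.

The set $E=[f\le\alpha]$ is a compact manifold with boundary $\partial E=[f=\alpha]$, and $\partial E\ne\emptyset$ because $X\times Y$ is connected. Since $d_yf\ne0$ on $\partial E$, the projection to $X$ is a submersion on both $E$ and $\partial E$. By Ehresmann's theorem it is a fiber bundle, and so is its restriction to $\partial E$. The same holds for the projection to $Y$, since $d_xf\ne0$ on $\partial E$.

Fix $(x_0,y_0)\in E$, and let

$$A=[f(\cdot,y_0)\le\alpha],\qquad B=[f(x_0,\cdot)\le\alpha]$$

be the two fibers. Both have nonempty boundary, so $A\ne X$ and $B\ne Y$.

The inclusion $E\to X\times Y$ is a map of fibrations over $X$, whose restriction to the fibers over $x_0$ is $B\to Y$. Hence $B\to Y$ and $E\to X\times Y$ have weakly equivalent homotopy fibers. Viewing the same inclusion over $Y$ gives the same conclusion for $A\to X$. ∎

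The third result is a cancellation theorem for loop spaces. We use three classical facts.

1. For even $m\ge2$,
$$H^*(\Omega S^{2m-1};\mathbf Z)=\Gamma[c],\qquad H^*(\Omega S^m;\mathbf Z)=\Lambda[b]\otimes\Gamma[a],$$
with $|a|=|c|=2m-2$ and $|b|=m-1$. Here $\Lambda[b]$ is an exterior algebra, and $\Gamma[a]$ has a basis $\gamma_k(a)$ with $k!\,\gamma_k(a)=a^k$. Modulo $2$, the algebra $\Gamma[a]$ is exterior on the classes $\gamma_{2^i}(a)$. See [6, Proposition 3.22 and §§3.C, 4.J].

2. The composite $\pi_{2m-1}(S^m)\cong\pi_{2m-2}(\Omega S^m)\to H_{2m-2}(\Omega S^m)\cong\mathbf Z$ is the Hopf invariant, up to sign [18].

3. For $m\ge2$, a map $S^{2m-1}\to S^m$ of odd Hopf invariant exists only if $m=2,4,8$ (Adams [1]).

**Theorem 4.3.** *Let $A,B$ be connected finite complexes and let $m\ge2$ be even. If $A\times\Omega S^m$ and $B\times\Omega S^{2m-1}$ are homotopy equivalent, then $m\in\{2,4,8\}$.*

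*Proof.* Let $e:B\times\Omega S^{2m-1}\to A\times\Omega S^m$ be an equivalence. Let $\iota$ be the inclusion of the factor $\Omega S^{2m-1}$, let $p$ be the projection onto $\Omega S^m$, and put $u=pe\iota$. Write $u^*a=\ell c$ with $\ell\in\mathbf Z$. Since there is no torsion,

$$u^*\gamma_k(a)=\ell^k\gamma_k(c)\qquad\text{for all }k.\tag{3}$$

Take a power $k$ of $2$ with $k(2m-2)>\dim B$, and pass to coefficients modulo $2$. The class $\gamma_k(a)$ is indecomposable, that is, not a sum of products of classes of positive degree. The same is true of $p^*\gamma_k(a)$, as one sees by restricting to the factor $\Omega S^m$. Hence it is true of $e^*p^*\gamma_k(a)$.

By the Künneth formula, the kernel of $\iota^*$ in this degree is a sum of terms $H^i(B)\otimes H^j(\Omega S^{2m-1})$ with $i>0$. In each nonzero term we also have $j>0$, since $i\le\dim B$. The kernel thus consists of decomposable classes. It follows that $u^*\gamma_k(a)\ne0$ modulo $2$, and (3) shows that $\ell$ is odd.

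Restrict $u$ to the bottom sphere $S^{2m-2}\subset\Omega S^{2m-1}$. By fact 2, the adjoint map $S^{2m-1}\to S^m$ has Hopf invariant $\pm\ell$. Fact 3 completes the proof. ∎

## 5. PROOFS OF THE MINIMAX THEOREMS

### Proof of Theorem 3.1

Let $\rho:K\to X$ be the retraction, where $K$ is compact and convex. Suppose that $J$ meets $G(f)$, and choose $t<t'$ in $J\cap G(f)$.

*Step 1. Reduction to finite dimension.* There are a finite-dimensional compact convex set $P\subset K$, with $\dim P\le n$, and a continuous map $\pi:K\to P$ such that

$$|f(\rho\pi z,y)-f(\rho z,y)|<t'-t\qquad\text{for all }z\in K,\ y\in Y.\tag{4}$$

If $K$ has finite dimension, take $P=K$ and the identity map. Otherwise, the functions $f(\rho(\cdot),y)$ are uniformly equicontinuous on $K$, and a sufficiently fine Schauder projection onto a polytope satisfies (4). In either case, $P$ is homeomorphic to a cube.

*Step 2. A reply for the minimizer.* Apply Theorem 4.1 to $g(z,y)=f(\rho z,y)$ on $P\times Y$. Since $v_*<t$, we obtain a continuous map $\varphi:P\to Y$ with

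$$f(\rho z,\varphi z)<t\qquad\text{for all }z\in P.\tag{5}$$

*Step 3. A reply for the maximizer.* Apply Theorem 4.1 to $g(z,x)=-f(x,\varphi z)$ on $P\times X$, at the level $-t'$. Equicontinuity follows from the compactness of $X$, and $\sup_z\inf_x g\le-v^*<-t'$. We obtain a continuous map $\psi:P\to X$ with

$$f(\psi z,\varphi z)>t'\qquad\text{for all }z\in P.\tag{6}$$

*Step 4.* By Brouwer's theorem, $z=\pi\psi z$ for some $z\in P$. Since $\rho\psi z=\psi z$, inequalities (4) and (6) give

$$f(\rho z,\varphi z)>f(\psi z,\varphi z)-(t'-t)>t.$$

This contradicts (5). ∎

### Proof of Theorem 3.2

Suppose that $f$ has a regular level in $(\min f,\max f)$. In case (i), first pull $f$ back to the universal cover of $Y$, which is again a closed manifold. We may thus assume in that case that $Y$ is simply connected. Let $A,B$ be given by Theorem 4.2, and let $\Phi$ be their common homotopy fiber.

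*Case (i).* Since $X$ is aspherical, $\Phi$ is weakly equivalent to the preimage of $A$ in the universal cover of $X$. Hence there is a largest $r$ with $H_r(\Phi;\mathbf Z/2)\ne0$.

Put $N=\dim Y$. In the Serre spectral sequence of $\Phi\to B\to Y$ with coefficients $\mathbf Z/2$, the corner term

$$E^2_{N,r}=H_N(Y)\otimes H_r(\Phi)$$

is nonzero and survives. Therefore $H_{N+r}(B;\mathbf Z/2)\ne0$.

On the other hand, $B$ is a compact $N$-manifold, and each of its components has nonempty boundary because $Y$ is connected and $B\ne Y$. Its homology vanishes in degrees at least $N$, a contradiction.

*Case (ii).* The inclusion $A\to S^m$ omits a point, so it is null-homotopic. Consequently

$$\Phi\simeq A\times\Omega S^m.\tag{7}$$

The number $d=d(m)$ is odd and at least $3$. Choose a map $S^d\to S^m$ of infinite order: the identity for odd $m$, and the Whitehead square for even $m$. Looping it and using (7) gives a map $\Omega S^d\to\Phi$ that is injective on $\pi_{d-1}\otimes\mathbf Q$.

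The sequence $\pi_d(Y)\to\pi_{d-1}(\Phi)\to\pi_{d-1}(B)$ is exact, and $\pi_d(Y)$ is torsion. Hence the composite $\Omega S^d\to B$ is also injective on $\pi_{d-1}\otimes\mathbf Q$. This is the only nonzero rational homotopy group of the simply connected space $\Omega S^d$. Lift the composite to the universal cover $\tilde B$ of the relevant component of $B$.

We now use the mapping theorem of Félix and Halperin [5, §28]: if a map $U\to V$ of simply connected spaces is injective on rational homotopy groups, then their rational Lusternik–Schnirelmann categories satisfy $\operatorname{cat}_0U\le\operatorname{cat}_0V$. It gives

$$\operatorname{cat}_0\Omega S^d\le\operatorname{cat}_0\tilde B\le\dim B<\infty .$$

But $H^*(\Omega S^d;\mathbf Q)$ is a polynomial algebra, so it has infinite cup length and $\operatorname{cat}_0\Omega S^d=\infty$. This is a contradiction.

The last assertion of the theorem follows because $G(f)\subset(\min f,\max f)$, and no best response has its value in $G(f)$. ∎

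### Proof of Theorem 3.3

Clearly (b) implies (a).

Assume (c), and suppose first that $m\le n$. Let $H:S^n\to S^m$ be the identity or the Hopf fibration, and put $f(x,y)=\langle x,H(y)\rangle$. Since $H$ is a surjective submersion, $v_*=-1$ and $v^*=1$, and the only critical values of any section are $\pm1$. For $m>n$, use $\langle H(x),y\rangle$ instead. Thus (b) holds.

Assume (a), with $m\ne n$. This condition is symmetric in the two variables, so we may take $m<n$. Theorem 3.2(i) excludes $m=1$. By Theorem 3.2(ii), the group $\pi_{d(m)}(S^n)$ is not torsion.

By Serre's finiteness theorem, the only odd degree in which $S^n$ has an infinite homotopy group is $d(n)$. Hence $d(m)=d(n)$. Since $m<n$, this forces $m$ to be even and $n=2m-1$.

Take $A$ and $B$ from Theorem 4.2. Both inclusions are null-homotopic, so the splitting (7) applies on both sides and gives

$$A\times\Omega S^m\simeq B\times\Omega S^{2m-1}.$$

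These spaces have the homotopy type of CW complexes, so the weak equivalence is a homotopy equivalence. The loop spaces are connected. Passing to corresponding components, we may assume that $A$ and $B$ are connected, and as compact manifolds they have the homotopy type of finite complexes. Theorem 4.3 yields $m\in\{2,4,8\}$, which is (c). ∎
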